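\documentclass{article}

\usepackage{times}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}

\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\cH{\mathcal H}
\newcommand\cL{\mathcal L}
\newcommand\cK{\mathcal K}

\begin{document}

\title{Positive space-time harmonic functions and a coin-tossing proof of the generalized Widder theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider time-reversed, uniformly parabolic equations on $(0,\infty)\times\RR^n$ whose coefficients are time-independent, bounded and uniformly H\"older continuous. By a theorem of Nadtochiy and Tehranchi, the nonnegative solutions normalized at the origin are exactly the mixtures of separated solutions $e^{-\lambda t}\psi(\lambda;y)$, and the mixture is unique. We give a short proof that uses neither minimal solutions nor Choquet theory. A solution is perturbed repeatedly by an explicit term whose sign is chosen by a fair coin. This produces a bounded martingale, and its limit is a separated solution because its increments tend to zero. The interior Schauder estimate is the only PDE result that we quote. The original statement also asserts that $\psi$ is Bochner integrable on compact sets. We show that this clause can fail, and that it holds precisely when the solution extends continuously to $t=0$.
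\end{abstract}

{\bf Keywords:} \begin{small}Widder's theorem, space-time harmonic functions, ancient solutions, martingale convergence, forward performance process.\end{small}

\section{Introduction}

An investor who does not know her time horizon needs an optimality criterion that is consistent across all horizons. Forward performance processes are criteria of this kind. In the factor models studied by Nadtochiy and Tehranchi \cite{NT}, and later in \cite{ASS}, their construction leads to the nonnegative solutions of
\begin{equation}\label{eq.pde}
u_t+\cL u=0,\qquad (t,y)\in D:=(0,\infty)\times\RR^n,
\end{equation}
where $\cL$ is an elliptic operator in $y$. The initial value problem for this equation is ill-posed, so one looks for a description of all its nonnegative solutions. For $\cL=\partial_y^2$, Widder \cite{Widder} showed that they are the mixtures of the functions $e^{zy-z^2t}$. The main theorem of \cite{NT}, Theorem 3.12, treats uniformly elliptic operators with bounded, uniformly H\"older coefficients. It represents each normalized nonnegative solution, in a unique way, as a mixture of functions $e^{-\lambda t}\psi(\lambda;y)$ with $\cL\psi=\lambda\psi$. Our purpose is to give a simpler proof of this representation.

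\subsection{Representation via minimal solutions}

The established argument has three stages. First, Harnack's inequality shows that a time shift of a nonnegative solution is dominated by a multiple of that solution, so that every \emph{minimal} solution has separated variables. This observation is due to Kor\'anyi and Taylor \cite{KT}; see also \cite{Pinchover}. Second, Choquet's theorem represents an arbitrary solution by a measure on the minimal ones. Third, these are grouped by eigenvalue.

The second stage is the delicate one. In \cite{NT} it rests on the compactness of the set of normalized solutions, which fails already for the heat equation (see Section \ref{se:examples}). The most economical version of the argument that we know is Lemma 2.3 of Mosconi \cite{Mosconi}, written for the heat equation on manifolds. It deals with the lack of compactness through Choquet's theory of well-capped cones.

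Lin and Zhang \cite{LZ} take another route for the heat equation under nonnegative Ricci curvature. They derive complete monotonicity in time from the Li--Yau estimate and apply Bernstein's theorem. For more general operators, however, they again appeal to minimal solutions and Choquet theory (Remark 2.1 in the arXiv version of \cite{LZ}).

\subsection{Representation via coin tossing}

We replace the first two stages by the single recursion
$$
u_{k+1}(t,y)=u_k(t,y)\pm\frac1{C}\Big(u_k(t+h_k,y)-u_k(h_k,0)\,u_k(t,y)\Big),\qquad u_0=u.
$$
The signs are independent fair coin tosses, the sequence $(h_k)$ is dense in $(0,1]$, and $C$ is a Harnack constant. Each $u_k$ is again a normalized nonnegative solution, so $u_k(t,y)$ is a bounded martingale. It converges, and hence the bracket tends to zero. Thus, the limit $v$ satisfies $v(t+h,y)=v(h,0)v(t,y)$, while $\EE v=u$.

No extreme points and no results of convex analysis are involved. We also do without the spectral theory of $\cL$ and the vector-valued Laplace transform used in \cite{NT}. Harnack's inequality, on which all the arguments above rely in some form, is derived in Appendix A from the Schauder estimate.

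Several ingredients have earlier sources. The use of time shifts is that of \cite{KT}. Conditioning on the eigenvalue follows \cite{NT} and \cite{Mosconi}, and uniqueness is reduced to the Laplace transform as in \cite{NT}. Martingale proofs are known for the convolution equation of Choquet and Deny (cf.\ \cite{Davies}, \cite{SZ}), and Edgar \cite{Edgar} used martingales to construct representing measures on noncompact convex sets. The recursion is an analogue of the linear tilts of stochastic localization (cf.\ \cite{Eldan}, \cite{CE}, and Remark \ref{re:tilt}). Our contribution is the observation that these tilts can be applied to the solution itself, before a representing measure is known to exist.

One clause of the original theorem needs correction. Theorem 3.12 of \cite{NT} includes the assertion that $\psi$ is integrable as a $C(\cK)$-valued function, for each compact $\cK\subset\RR^n$. This is false for some of the solutions that the theorem covers. We prove all its other assertions under the original hypotheses (Theorem \ref{th:main}), and we determine exactly when this one holds (Proposition \ref{prop:int}).

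Section \ref{se:main} contains the proof of the representation, and Section \ref{se:examples} gives the counterexamples. Appendix A collects the parabolic estimates, and Appendix B treats the integrability clause.

\section{Generalized Widder's theorem via a martingale of solutions}\label{se:main}

\subsection{Normalized solutions}

Throughout the paper,
$$
\cL=\sum_{i,j=1}^n a^{ij}(y)\partial^2_{y^iy^j}+\sum_{i=1}^n b^i(y)\partial_{y^i}+c(y).
$$
The coefficients are bounded and uniformly H\"older continuous on $\RR^n$, and the matrix $A=(a^{ij})$ is symmetric, with $A\geq\theta I$ for a constant $\theta>0$. Solutions of (\ref{eq.pde}) are classical, that is, of class $C^{1,2}$. We write $D_0=D\cup\{(0,0)\}$ and work with the same space as \cite{NT}.

\begin{definition}
A function $u:D_0\to[0,\infty)$ belongs to $\cH$ if it solves (\ref{eq.pde}) in $D$, satisfies $u(0,0)=1$, and is continuous on $M_\alpha=\{(t,y):t\geq\alpha\|y\|^2\}$ for every $\alpha>0$.
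\end{definition}

For $R\geq1$, let $G_R=\{(t,y):0\leq t\leq R,\ \|y\|^2\leq Rt\}$. Every compact subset of $D$, and every bounded subset of $M_\alpha$, lies in some $G_R$. Harnack's inequality (Theorem \ref{th:harnack}) provides constants $C_R\geq1$ such that every nonnegative solution $w$ in $D$ satisfies
\begin{equation}\label{eq.harnack}
w(s+t,x+y)\leq C_R\,w(s,x),\qquad (s,x)\in D,\quad (t,y)\in G_R.
\end{equation}
For $w\in\cH$, this extends to $(s,x)=(0,0)$ by taking $x=0$ and $s\downarrow0$. Hence, for all $w\in\cH$ and $h\in(0,1]$,
\begin{equation}\label{eq.bounds}
w\leq C_R\ \text{ on }G_R,\qquad\qquad w(t+h,y)\leq C_1w(t,y)\ \text{ on }D_0.
\end{equation}

By a \emph{random element} of $\cH$ we mean a map $w$ from a probability space to $\cH$ such that each $w(t,y)$ is measurable. Its expectation is taken pointwise.

\begin{lemma}\label{le:closed}
(a) A sequence in $\cH$ that converges on a dense subset of $D$ converges locally uniformly in $D$ to a nonnegative solution of (\ref{eq.pde}).

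(b) If $w$ is a random element of $\cH$, then $\EE w\in\cH$.
\end{lemma}

\begin{proof}
By (\ref{eq.bounds}) and the Schauder estimate (Theorem \ref{th:schauder}), the functions $w$, $w_t$, $D_yw$, $D_y^2w$, with $w\in\cH$, are uniformly bounded and equicontinuous on each compact subset of $D$. Part (a) follows from the Arzel\`a--Ascoli theorem, since all subsequential limits agree on a dense set. In part (b), the same bounds allow us to differentiate under the expectation, so $\EE w$ is a classical solution. It is nonnegative and equals one at the origin. It is continuous on $M_\alpha$ by (\ref{eq.bounds}) and bounded convergence.
\end{proof}

\subsection{Random separation of variables}

\begin{proposition}\label{prop:sep}
Let $u\in\cH$, and let $\Omega=\{-1,1\}^{\mathbb N}$ carry the fair coin-tossing measure $\PP$. There exist a real random variable $\Lambda$ and a random element $v$ of $\cH$, defined on $\Omega$, such that $\EE v=u$ and $v$ has the form $v(t,y)=e^{-\Lambda t}\Psi(y)$.
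\end{proposition}

\begin{proof}
For $w\in\cH$ and $h\in(0,1]$, put
$$
\Delta_hw(t,y)=w(t+h,y)-w(h,0)\,w(t,y),\qquad (t,y)\in D_0.
$$
The two terms of this difference solve (\ref{eq.pde}), are continuous on each $M_\alpha$, and agree at the origin. By (\ref{eq.bounds}), both lie between $0$ and $C_1w$. Therefore,
\begin{equation}\label{eq.key}
w\pm C_1^{-1}\Delta_hw\in\cH.
\end{equation}
Fix a sequence $(h_k)_{k\geq0}$ dense in $(0,1]$, denote the coordinates on $\Omega$ by $(\varepsilon_k)_{k\geq0}$, and define
$$
u_0=u,\qquad u_{k+1}=u_k+\varepsilon_k\,C_1^{-1}\Delta_{h_k}u_k.
$$
Each $u_k$ belongs to $\cH$, by (\ref{eq.key}), and depends only on $\varepsilon_0,\ldots,\varepsilon_{k-1}$. Thus, for every $(t,y)\in D$, the sequence $u_k(t,y)$ is a martingale, and it is bounded by (\ref{eq.bounds}). Almost surely, it converges at all rational points of $D$. On this event, Lemma \ref{le:closed}(a) shows that $u_k$ converges locally uniformly in $D$ to a nonnegative solution $v$. Bounded convergence gives $\EE v=u$ in $D$.

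On the same event, $|\Delta_{h_k}u_k|=C_1|u_{k+1}-u_k|\to0$ in $D$. Given $h\in(0,1]$, we pass to the limit along a subsequence on which $h_k\to h$, and obtain
\begin{equation}\label{eq.mult}
v(t+h,y)=v(h,0)\,v(t,y),\qquad (t,y)\in D,\quad h\in(0,1].
\end{equation}
Let $\rho=v(1,0)\in[0,C_1]$. By (\ref{eq.mult}), $v(j/m,0)=v(1/m,0)^j=\rho^{j/m}$ for all positive integers $j,m$. By continuity, $v(t,0)=\rho^t$ for all $t>0$. Consequently,
$$
\PP(\rho>0)=\lim_{t\downarrow0}\EE\rho^t=\lim_{t\downarrow0}u(t,0)=1.
$$
Set $\Lambda=-\log\rho$. Then (\ref{eq.mult}) says that $\Psi(y):=e^{\Lambda t}v(t,y)$ does not depend on $t$. As $\Psi(0)=1$, setting $v(0,0)=1$ makes $v$ an element of $\cH$. On the exceptional null set, we give $(\Lambda,v)$ the value that it takes at some fixed non-exceptional point.
\end{proof}

\subsection{The representation theorem}

\begin{definition}
A pair $(\mu,\psi)$ is admissible if $\mu$ is a Borel probability measure on $\RR$, the function $\psi:\RR\to C^2(\RR^n)$ is nonnegative, $\psi(\cdot\,;y)$ is $\mu$-measurable for each $y$, and, for $\mu$-almost every $\lambda$,
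\begin{equation}\label{eq.elliptic}
\psi(\lambda;0)=1,\qquad (\cL-\lambda)\psi(\lambda;\cdot)=0\ \text{ in }\RR^n.
\end{equation}
\end{definition}

For a nonnegative $\psi(\lambda;\cdot)\in C^2(\RR^n)$, condition (\ref{eq.elliptic}) holds if and only if the function $e^{-\lambda t}\psi(\lambda;y)$ belongs to $\cH$.

\begin{theorem}\label{th:main}
Let $\cL$ be uniformly elliptic, with bounded and uniformly H\"older continuous coefficients. A function $u$ on $D_0$ belongs to $\cH$ if and only if
\begin{equation}\label{eq.rep}
u(t,y)=\int_\RR e^{-\lambda t}\psi(\lambda;y)\,\mu(d\lambda),\qquad (t,y)\in D_0,
\end{equation}
for an admissible pair $(\mu,\psi)$. The function $u$ determines $\mu$, and it determines $\psi(\lambda;\cdot)$ for $\mu$-almost every $\lambda$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} This is Lemma \ref{le:closed}(b) on the probability space $(\RR,\mu)$, with a null set removed.

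\emph{Necessity.} Take $\Lambda$ and $v$ from Proposition \ref{prop:sep}, and let $\mu$ be the law of $\Lambda$. Since $\Omega$ is a compact metric space, there is a regular conditional probability given $\Lambda$ (see Chapter 6 of \cite{Kallenberg}). This is a probability kernel $(\PP_\lambda)_{\lambda\in\RR}$ such that $\PP=\int\PP_\lambda\,\mu(d\lambda)$ and $\PP_\lambda(\Lambda=\lambda)=1$ for $\mu$-almost every $\lambda$. By Lemma \ref{le:closed}(b), $\EE_\lambda v\in\cH$. Hence,
$$
\psi(\lambda;y):=e^{\lambda}\,\EE_\lambda v(1,y)
$$
is nonnegative, Borel in $\lambda$, and of class $C^2$ in $y$. Whenever $\PP_\lambda(\Lambda=\lambda)=1$, we have
$$
\EE_\lambda v(t,y)=e^{-\lambda t}\psi(\lambda;y),\qquad (t,y)\in D_0,
$$
and so (\ref{eq.elliptic}) holds. Integrating this identity against $\mu$ gives (\ref{eq.rep}).

\emph{Uniqueness.} A finite measure on $\RR$ is determined by its moment generating function near zero, if the latter is finite there (see Section 30 of \cite{Billingsley}). By (\ref{eq.rep}), the measure $e^{-\lambda}\psi(\lambda;y)\mu(d\lambda)$ has the moment generating function $s\mapsto u(1-s,y)$, for $s<1$. It is therefore determined by $u$, for every $y$. Taking $y=0$, we recover $\mu$. Taking all rational $y$ and using continuity in $y$, we recover $\psi(\lambda;\cdot)$ outside a single $\mu$-null set.
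\end{proof}

The statement in \cite{NT} requires, in addition, that $\psi\in L^1(\RR\to C(\cK);\mu)$ for all compact $\cK\subset\RR^n$. The space $C(\cK)$ is separable, and point evaluations generate its Borel sigma-algebra. For an admissible pair, the requirement therefore amounts to
\begin{equation}\label{eq.int}
\int_\RR\max_{y\in\cK}\psi(\lambda;y)\,\mu(d\lambda)<\infty\qquad\text{for all compact }\cK\subset\RR^n.
\end{equation}
We did not need (\ref{eq.int}) for sufficiency or uniqueness. The next result, proved in Appendix B, shows when it can be added to the necessity part.

\begin{proposition}\label{prop:int}
Let $u\in\cH$ be represented by the admissible pair $(\mu,\psi)$. For every $t>0$ and compact $\cK$, the function $\lambda\mapsto e^{-\lambda t}\max_{\cK}\psi(\lambda;\cdot)$ is $\mu$-essentially bounded. Condition (\ref{eq.int}) holds if and only if $u$ has a continuous extension to $[0,\infty)\times\RR^n$.
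\end{proposition}

\begin{remark}\label{re:tilt}
The theorem explains the recursion. If $w$ is represented by $(\mu,\psi)$, then the step (\ref{eq.key}) leaves $\psi$ unchanged and multiplies $\mu$ by the density
$$
1\pm C_1^{-1}\Big(e^{-h\lambda}-\int_\RR e^{-h\ell}\mu(d\ell)\Big).
$$
This is a linear tilt in the variable $e^{-h\lambda}$, of the kind used in \cite{CE} to concentrate a measure at a random point.
\end{remark}

\section{Examples}\label{se:examples}

In this section, $n=1$ and $\cL=\partial_y^2$.

\subsection{Widder's formula}

A nonnegative solution of $\Psi''=\Lambda\Psi$ with $\Psi(0)=1$ exists only for $\Lambda\geq0$, and it is a convex combination of $e^{y\sqrt\Lambda}$ and $e^{-y\sqrt\Lambda}$. Thus, Proposition \ref{prop:sep} alone shows that every $u\in\cH$ has the form
$$
u(t,y)=\int_\RR e^{zy-z^2t}\,\nu(dz),
$$
with a probability measure $\nu$.

For any $\cL$, the law of $v$ in Proposition \ref{prop:sep} is a representing measure on the set of all separated elements of $\cH$, as in Theorem 3.11 of \cite{NT}. Contrary to what is stated there, such a measure need not be unique: $e^{-t}\cosh y$ is separated, and it is also the average of $e^{y-t}$ and $e^{-y-t}$. Uniqueness holds once the solutions with equal eigenvalues are merged, as in Theorem \ref{th:main}.

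\subsection{A solution without the integrability property}

Consider
$$
u(t,y)=\sum_{j=1}^\infty 2^{-j}e^{jy-j^2t}.
$$
By Theorem \ref{th:main}, $u\in\cH$, and its only admissible pair is given by $\mu=\sum_j2^{-j}\delta_{j^2}$ and $\psi(j^2;y)=e^{jy}$. However,
$$
\int_\RR\psi(\lambda;1)\,\mu(d\lambda)=\sum_{j=1}^\infty(e/2)^j=\infty,
$$
so (\ref{eq.int}) fails.

Notice also that the functions $e^{jy-j^2t}\in\cH$ equal one at the origin and tend to zero in $D$. No subsequence converges uniformly on $[0,1]\times\{0\}$. Hence, $\cH$ is not compact in the topology of Lemma 3.7 of \cite{NT}. In our proof, this loss of mass corresponds to the event $\{\rho=0\}$, which has probability zero.

\section{Summary}

For uniformly elliptic operators with bounded, uniformly H\"older coefficients, we have derived the generalized Widder representation from the inclusion (\ref{eq.key}) and the convergence of bounded martingales. The representation and its uniqueness hold on all of $\cH$. The additional integrability asserted in \cite{NT} holds exactly for the solutions that are continuous up to $t=0$, which are the ones needed when an investor prescribes continuous initial preferences.

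\section{Appendix A}

\subsection{Schauder estimate}

Let $B_r(y)$ be the closed ball of radius $r$ centered at $y$. Put $B_r=B_r(0)$ and $Q_r(t,y)=[t,t+r^2]\times B_r(y)$. Fix $\beta\in(0,1)$ and $\Gamma$ such that the $C^\beta(\RR^n)$ norms of the coefficients of $\cL$ are at most $\Gamma$. The following is the classical interior regularity theorem (see Chapter 3 of \cite{Friedman}), with time reversed.

\begin{theorem}[Interior Schauder estimate]\label{th:schauder}
There is a constant $N=N(n,\beta,\theta,\Gamma)$ such that, for any classical solution $w$ of $w_t+\cL w=0$ in a neighborhood of $Q_1(t,y)$, the $C^{\beta/2,\beta}(Q_{1/2}(t,y))$ norms of $w$, $w_t$, $D_yw$ and $D^2_yw$ are at most $N\max_{Q_1(t,y)}|w|$.
\end{theorem}

The rescaled function $w(s+r^2t,x+ry)$ solves the equation with coefficients $A(x+ry)$, $rb(x+ry)$ and $r^2c(x+ry)$. For $r^2\leq R$, these have the same ellipticity constant, and their H\"older norms are bounded in terms of $\Gamma$ and $R$. In particular, for $0<r\leq1$,
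\begin{equation}\label{eq.grad}
\max_{Q_{r/2}(t,y)}\|D_yw\|\leq\frac Nr\max_{Q_r(t,y)}|w|.
\end{equation}

\subsection{Harnack's inequality}

The next result is standard (cf.\ \cite{KS}), and a reader who accepts it may skip the proof. We include one to show that it needs nothing beyond (\ref{eq.grad}). The barrier and the choice of a point follow Krylov and Safonov \cite{KS}. Their measure estimate is replaced by a continuity estimate, a device familiar from \cite{DiBenedetto}.

\begin{theorem}\label{th:harnack}
For every $R\geq1$, there is a constant $C_R\geq1$, depending only on $R,n,\beta,\theta,\Gamma$, such that (\ref{eq.harnack}) holds for all nonnegative solutions $w$ of (\ref{eq.pde}).
\end{theorem}

\begin{proof}
The case $t=0$ is trivial. For $t>0$, we rescale with $r=\sqrt t$. It then suffices to show that $w(1,y)\leq C_Rw(0,0)$ when $\|y\|^2\leq R$ and $w$ is a nonnegative solution in a neighborhood of $[0,\infty)\times\RR^n$. We may assume that $w(1,y)>0$. The constants $N$, $\gamma$ and $\delta$ below depend only on $R,n,\beta,\theta,\Gamma$.

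\emph{A barrier.} Let $\kappa=2(\sqrt R+1)^2$. For any $y_0\in\RR^n$, define
$$
g(\tau,x)=1-\frac{\|x-y_0\|^2}{\kappa\tau},\qquad \Phi=\tau^{-\gamma}g^2,
$$
on the set where $0<\tau\leq3$ and $g\geq0$. There, $\tau g_\tau=1-g$ and $\tau\|D_xg\|^2=4(1-g)/\kappa$, and $\tau(\cL-c)g$ is bounded. Hence,
\begin{align*}
\tau^{\gamma+1}(\cL\Phi-\Phi_\tau)
&=\gamma g^2-2g(1-g)+2\tau(D_xg)^TA\,D_xg+2g\tau(\cL-c)g+\tau cg^2\\
&\geq\gamma g^2-Ng+8\theta/\kappa,
\end{align*}
with $N$ independent of $\gamma$. Fix $\gamma\geq1$ so large that this quadratic polynomial in $g$ is nonnegative.

\emph{Choice of a point.} Let $r\in[0,1)$ maximize $(1-r)^{2\gamma}\max_{Q_r(1,y)}w$ over $[0,1]$. Let $m=w(t_0,y_0)$ be the maximum of $w$ on $Q_r(1,y)$, attained at $(t_0,y_0)$, and put $d=(1-r)/2$. Comparison with the radii $0$ and $r+d$ gives
$$
w(1,y)\leq(2d)^{2\gamma}m,\qquad w\leq4^\gamma m\ \text{ on }Q_d(t_0,y_0)\subset Q_{r+d}(1,y).
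$$
By (\ref{eq.grad}), there is a constant $\delta\in(0,1/2]$ such that $w(t_0,\cdot)\geq m/2$ on $B_{\delta d}(y_0)$.

\emph{Comparison.} Put $\tau_0=(\delta d)^2/\kappa\leq1$ and $\tau=\tau_0+t_0-t$, noting that $1\leq t_0\leq2$. On the compact set $\{0\leq t\leq t_0,\ g\geq0\}$, the function $f=w-\frac m2\tau_0^\gamma\Phi$ satisfies $f_t+\cL f\leq0$. It is nonnegative where $t=t_0$ or $g=0$. It is therefore nonnegative on the whole set: for $k>\sup c$, a negative minimum of $e^{kt}f$ at any other point would give $f_t+\cL f\geq(c-k)f>0$ there.

At $(t,x)=(0,0)$, we have $1\leq\tau\leq3$. Since $\|y_0\|^2\leq\kappa/2$, we also have $g\geq1/2$. Thus,
$$
w(0,0)\geq\frac m8\Big(\frac{\tau_0}{3}\Big)^\gamma
=\frac18\Big(\frac{\delta^2}{12\kappa}\Big)^\gamma(2d)^{2\gamma}m
\geq\frac18\Big(\frac{\delta^2}{12\kappa}\Big)^\gamma w(1,y),
$$
as required.
\end{proof}

\section{Appendix B}

\subsection{Proof of Proposition \ref{prop:int}}

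We consider only those $\lambda$ for which (\ref{eq.elliptic}) holds, so that $e^{-\lambda t}\psi(\lambda;y)$ belongs to $\cH$. By (\ref{eq.bounds}),
\begin{equation}\label{eq.psibound}
e^{-\lambda}\leq C_1,\qquad\qquad e^{-\lambda t}\max_{\cK}\psi(\lambda;\cdot)\leq C_R\quad\text{if }\{t\}\times\cK\subset G_R.
\end{equation}
This proves the first assertion. If (\ref{eq.int}) holds, then the bound $e^{-\lambda t}\leq C_1^t$ and dominated convergence show that the integral in (\ref{eq.rep}) is continuous on $[0,\infty)\times\RR^n$.

Conversely, suppose that $u$ extends continuously. Fatou's lemma gives $\int\psi(\lambda;y)\mu(d\lambda)\leq u(0,y)$. By Tonelli's theorem, $\int_{B_r}\psi(\lambda;y)\,dy$ is then $\mu$-integrable for every $r$. The set $\{\lambda\leq1\}$ contributes a finite amount to (\ref{eq.int}), by (\ref{eq.psibound}). So, fix $\lambda\geq1$, and write $\phi=\psi(\lambda;\cdot)$ and $m(r)=\max_{B_r}\phi\geq1$. It suffices to show that
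\begin{equation}\label{eq.local}
m(r)\leq N\int_{B_{r+n+1}}\phi(x)\,dx,
\end{equation}
where $N$ denotes constants independent of $\lambda$ and $\phi$.

First, apply (\ref{eq.harnack}) to $e^{-\lambda t}\phi$, with $R=1$ and time increment $1/\lambda$. This gives $\phi(y)\leq eC_1\phi(x)$ whenever $\|x-y\|^2\leq1/\lambda$. Averaging over such $x$, we obtain
\begin{equation}\label{eq.step1}
m(r)\leq N\lambda^{n/2}\int_{B_{r+1}}\phi(x)\,dx.
\end{equation}

Next, choose $y\in B_r$ with $\phi(y)=m(r)$. The function $f(x)=\phi(x)-m(r+1)\|x-y\|^2$ equals $m(r)>0$ at $y$ and is nonpositive on the boundary of $B_1(y)$. Its maximum over this ball is therefore attained at an interior point $x^*$. At that point, $\phi\geq m(r)$ and $(\cL-c)f\leq0$, and so
\begin{equation}\label{eq.step2}
\lambda\,m(r)\leq\lambda\phi(x^*)\leq m(r+1)\,\sup_{\RR^n}\big(|c|+2\operatorname{tr}A+2\|b\|\big).
\end{equation}
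Using (\ref{eq.step2}) $n$ times gives $m(r)\leq N\lambda^{-n}m(r+n)$. Together with (\ref{eq.step1}) at radius $r+n$, this yields (\ref{eq.local}). \qed

\end{document}
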